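\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cT}{{\cal T}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hT}{\widehat{\Theta}}

\begin{document}
\title{\bf Short proofs and limits of the risk bound\\ for $l_1$-regularized deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the risk bound of Abramovich (2023) for deep ReLU networks with a Lasso penalty.
As stated, the theorem has a proof of a few lines, because its restricted eigenvalue constant is always zero.
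We also give a short direct proof of a non-vacuous version, for parameter sets on which the network is bounded and Lipschitz in its weights.
Some additional condition is unavoidable: without one the bound fails on a set that satisfies the eigenvalue condition, and the original estimator can be inconsistent.
\end{abstract}

\section{Introduction}
Sparse deep neural networks (DNNs) attain nearly minimax rates over many function classes when the number of active weights is tuned to the class (e.g., Schmidt-Hieber, 2020). It is natural to let a penalty do the tuning. Ohn and Kim (2022) achieved this with a nonconvex clipped $l_1$-penalty.

Abramovich (2023) studied the ordinary $l_1$-penalty with a tuning parameter of order $\sqrt{\ln n/n}$. His main result, Theorem 1 there, concerns a regression function that can be approximated to accuracy $\epsilon$ by a network with $S_\epsilon$ weights. It bounds the quadratic risk by a multiple of
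$$
\frac{S_\epsilon}{\kappa(S_\epsilon)}\,\frac{\ln n}{n}+\epsilon^2,
$$
where $\kappa$ is the constant in a generalized strong restricted eigenvalue (GSRE) condition. The argument combines the general theory of regularized empirical risk minimization (Lecu\'e and Mendelson, 2018; Alquier {\em et al.}, 2019) with a Rademacher complexity bound of Golowich {\em et al.} (2020). We know of no other proof.

We first prove this theorem exactly as stated, with none of these tools. The reason it is so easy should be said plainly: $\kappa=0$ for every network with a hidden layer, so the theorem is true but vacuous.

One would then like to keep the estimator and weaken the GSRE condition, or to keep the condition and restrict the weights to a set on which it holds. We show that neither step suffices by itself. With a standard Gaussian design and a zero regression function, the original estimator is inconsistent in a regime of dimensions that the theorem allows. The bound is also false on a parameter set with $\kappa>0$.

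The missing ingredient is upper control of the network in terms of its weights. With it, we obtain the same bound, with the same order of the tuning parameter and the same logarithmic factors, from one Gaussian comparison and the usual Lasso calculation. We do not recover the claims of adaptive minimaxity that were deduced from the original theorem.

Several of the ideas are not new. That a zero output layer destroys the identifiability of a network was noted by Petersen {\em et al.} (2021). Berner {\em et al.} (2019) analyzed such degeneracies and removed them by restricting the parameter set. Moving scale between layers is a standard device (Neyshabur {\em et al.}, 2015; Taheri {\em et al.}, 2021). The work closest to our upper bound is van de Geer (2013), who compared a nonlinear empirical process with a linear Gaussian one by generic chaining, and then used a deviation inequality and peeling. We avoid these three tools by keeping the penalty inside the supremum, in the spirit of the offset complexities of Liang {\em et al.} (2015), and treating it as the mean of a Gaussian process. The deterministic part of the proof is classical (B\"uhlmann and van de Geer, 2011).

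Section \ref{sec:setup} defines the estimator and lists the assumptions. Regression is treated in Section \ref{sec:regression} and classification in Section \ref{sec:classification}. Section \ref{sec:remarks} discusses what remains open. The proofs are collected in the Appendix.

\section{$l_1$-regularized DNN learning} \label{sec:setup}
Let $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$, $n\geq 2$, be independent copies of $(\bX,Y)$, where $\bX\in\mR^d$ has law $\mP_X$. We write $\|g\|$ for the norm of $L_2(\mP_X)$ and $\|g\|_{L_2}$ for the norm with respect to Lebesgue measure.

Put $L=\lceil\ln n\rceil$ and $\sigma(u)=u_+$. A network is a function
\begin{equation} \label{eq:dnn}
g_\Theta(\bx)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_0\bx)),\qquad \Theta=(W_0,\ldots,W_L).
\end{equation}
Fix an architecture with $S\leq n$ weights and identify the class $\cF$ of all its parameters $\Theta$ with $\mR^S$. Then $\|\Theta\|_p$ is the usual $l_p$-norm and $\|\Theta\|_0$ counts the nonzero weights. For a loss $\ell$ and a closed set $\cT\subseteq\cF$, the Lasso DNN estimator is $\hg=g_{\hT}$, where $\hT$ is any measurable choice of
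\begin{equation} \label{eq:lasso}
\hT\in\arg\min_{\Theta\in\cT}\Big\{\frac1n\sum_{i=1}^n\ell(Y_i,g_\Theta(\bX_i))+\lambda\|\Theta\|_1\Big\},
\qquad \lambda=C_0\sqrt{\frac{\ln n}{n}}.
\end{equation}
Abramovich (2023) takes $\cT=\cF$. Our proofs for this case are unchanged if the minimum runs over all architectures with at most $n$ weights. For $\cT=\cF$, the next two assumptions are his.

\begin{assumption} \label{as:px}
The law $\mP_X$ has a bounded density. Each coordinate satisfies $\mE X_j^2=1$ and $(\mE|X_j|^p)^{1/p}\leq\kappa_1p^\alpha$ for $2\leq p\leq\kappa_2\ln(wd)$, with constants $\kappa_1,\kappa_2,w>1$ and $\alpha\geq1/2$.
\end{assumption}

\begin{assumption}[$GSRE(S_0,c_0)$ on $\cT$] \label{as:gsre}
$$
\kappa(S_0):=\inf\left\{\frac{\|g_{\Theta}-g_{\Theta'}\|^2}{\|\Theta-\Theta'\|_2^2}:\ \Theta\neq\Theta'\in\cT,\ \ \|\Theta-\Theta'\|_1\leq c_0\sqrt{S_0}\,\|\Theta-\Theta'\|_2\right\}>0.
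$$
\end{assumption}
We call the pairs in this infimum {\em admissible}. Throughout, $c_0=10$, the number of weights $S_0$ is at least one, and $\cT$ contains an admissible pair.

The third assumption is ours. It is not used in Theorem \ref{th:original}.

\begin{assumption} \label{as:lip}
$\cT\subseteq[-n,n]^S$. There are constants $B,M>0$ and a measurable matrix-valued function $A(\bx)$ with $S$ columns, each of Euclidean norm at most $M$, such that
$$
|g_\Theta(\bx)|\leq B,\qquad |g_\Theta(\bx)-g_{\Theta'}(\bx)|\leq\|A(\bx)(\Theta-\Theta')\|_2
$$
for all $\Theta,\Theta'\in\cT$ and all $\bx$ in the support of $\mP_X$.
\end{assumption}
The choice $A(\bx)=MI$ gives ordinary Lipschitz continuity in the weights. The choice $A(\bx)=\bx^T$ covers linear models with bounded features.

The three assumptions can hold together at depth $L$, with constants free of $n$ and $d$. Consider the {\em chain} architecture, which has one node in each hidden layer, and parameters $\Theta=(\bw,b,\ldots,b)$ with $\bw\in\mR^d$ and a fixed $b>0$. Then $g_\Theta(\bx)=b^L(\bw^T\bx)_+$. The difference $h=g_\Theta-g_{\Theta'}$ satisfies $h(\bx)-h(-\bx)=b^L(\bw-\bw')^T\bx$. If $\bX$ is symmetric with identity covariance, the triangle inequality gives $b^L\|\bw-\bw'\|_2\leq2\|h\|$. Hence, on any set of such parameters,
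\begin{equation} \label{eq:chain}
\kappa(S_0)\geq b^{2L}/4.
\end{equation}
For $\bX$ uniform on $[-\sqrt3,\sqrt3]^d$, $b=1$ and $\|\bw\|_1\leq1$, all three assumptions hold with $\kappa\geq1/4$, $B=M=\sqrt3$ and $A(\bx)=(\bx^T,0,\ldots,0)$.

\section{Nonparametric regression} \label{sec:regression}
In this section $\ell(y,u)=(y-u)^2$ and
\begin{equation} \label{eq:regression}
Y_i=g^*(\bX_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where the errors $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the design.

\subsection{Generalization error bound}
We start with the original statement.

\begin{theorem}[Abramovich, 2023, Theorem 1] \label{th:original}
In the model (\ref{eq:regression}), let $g^*$ be bounded and let $d$ be at most polynomial in $n$. Suppose that for each $0<\epsilon\leq\epsilon_0$ the $L_2$-distance from $g^*$ to the networks of depth $L$ with $S_\epsilon\sim\epsilon^{-\tau}(\ln\frac1\epsilon)^r$ weights is at most $\epsilon$, where $\tau,r\geq0$. Let $\cT=\cF$, and let Assumption \ref{as:px} and $GSRE(S_\epsilon,10)$ hold. Then, for some $C_0,C>0$,
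\begin{equation} \label{eq:general}
\mE\|\hg-g^*\|^2\leq C\left(\epsilon^{-\tau}\Big(\ln\frac1\epsilon\Big)^r\frac{1}{\kappa(S_\epsilon)}\,\frac{\ln n}{n}+\epsilon^2\right).
\end{equation}
\end{theorem}

The proof shows that $\kappa(S_\epsilon)=0$ on $\cF$, whatever the design and the widths of the layers.

It does not help to impose the GSRE condition only on sparse networks, or only on pairs that contain the sparse approximant $\Theta^*$. If $\|\Theta^*\|_0\leq S_0$ and $g_{\Theta^*}\neq0$, replace its first two matrices $(W_0,W_1)$ by $(2W_0,W_1/2)$. The function stays the same. At least one and at most $S_0$ weights change, so the pair is admissible by the Cauchy--Schwarz inequality, and the constant is again zero.

\subsection{Restricted parameter sets}
The following oracle inequality gives content to (\ref{eq:general}). Since $g^*$ is bounded and the errors are sub-Gaussian, there is a constant $\nu$ with $\mE\exp\{4(|Y|+B)^2/\nu^2\}\leq e$.

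\begin{theorem} \label{th:oracle}
In the model (\ref{eq:regression}), let $|g^*|\leq B$, and let Assumption \ref{as:lip} and $GSRE(S_0,10)$ hold on $\cT$. If $C_0\geq15M\nu$, then for every $\Theta^*\in\cT$ with $\|\Theta^*\|_0\leq S_0$,
\begin{equation} \label{eq:oracle}
\mE\|\hg-g^*\|^2\leq3\|g_{\Theta^*}-g^*\|^2+\frac{8\lambda^2S_0}{\kappa(S_0)}+\frac{2\lambda}{n}.
\end{equation}
\end{theorem}

\begin{corollary} \label{cor:rate}
Under the conditions of Theorem \ref{th:oracle} with $S_0=S_\epsilon\sim\epsilon^{-\tau}(\ln\frac1\epsilon)^r$, suppose that $\mP_X$ has a bounded density and that $\|g_{\Theta^*}-g^*\|_{L_2}\leq\epsilon$. Then (\ref{eq:general}) holds. The constant $C$ depends only on $C_0$, $M$, the bound on the density and the constant implicit in $S_\epsilon$.
\end{corollary}

In particular, $\epsilon=n^{-1/(\tau+2)}$ gives the rate $n^{-2/(2+\tau)}(\ln n)^{r+1}/\kappa(S_\epsilon)$ of Corollary 1 in Abramovich (2023).

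\subsection{Necessity of an additional condition}
In a network of depth $\ln n$, weights of total size $O(\ln n)$ can multiply the output by $n$. Their penalty tends to zero, and the first layer can then fit the noise at almost no cost. This leads to a lower bound.

\begin{theorem} \label{th:lower}
In the model (\ref{eq:regression}), let $\bX\sim N(0,I_d)$ with $d\leq n-L$, let $g^*=0$, and let $\xi_i=\pm1$ with equal probabilities. Suppose that either
\begin{enumerate}
\item[(a)] $d>n/2$ and $\cT=\cF$, with any architecture (\ref{eq:dnn}) having at most $n$ weights; or
\item[(b)] $\cT=\{(\bw,3,\ldots,3):\bw\in\mR^d\}$ in the chain architecture.
\end{enumerate}
There is an absolute constant $c>0$ such that, for every $C_0>0$ and all $n\geq n_0(C_0)$,
$$
\mE\|\hg-g^*\|^2\geq c\,(d/n)^2.
$$
\end{theorem}

Assumption \ref{as:px} holds in both cases, and $g^*$ is represented exactly by a network in $\cT$ with at most $L$ nonzero weights. With $\tau=0$, $r=1$ and $\epsilon=n^{-2}$, the right side of (\ref{eq:general}) has order $(\ln n)^2/(n\kappa)+n^{-4}$.

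In case (a) the estimator is the original one, and its risk stays above $c/4$. Thus (\ref{eq:general}) cannot be rescued by any redefinition of $\kappa$ that is bounded away from zero in this example. In case (b) the GSRE condition holds, with $\kappa\geq n^2/4$ by (\ref{eq:chain}). The right side of (\ref{eq:general}) is then $O((\ln n)^2/n^3)$, so the bound fails even for $d=1$. Assumption \ref{as:lip} therefore cannot be deleted from Corollary \ref{cor:rate}.

\section{Classification} \label{sec:classification}
Theorems 2 and 3 of Abramovich (2023), on binary and multiclass classification, assume the same GSRE condition on $\cF$. The proof of Theorem \ref{th:original} involves neither the loss nor the number of outputs, so it establishes both of them, again vacuously.

For a non-vacuous binary version, let $Y\in\{0,1\}$ and $\mP(Y=1|\bX=\bx)=p^*(\bx)=1/(1+e^{-g^*(\bx)})$. Use the logistic loss $\ell(y,u)=\ln(1+e^u)-yu$ in (\ref{eq:lasso}). The resulting classifier is $\widehat\eta=I\{\hg\geq0\}$, and the Bayes classifier is $\eta^*=I\{g^*\geq0\}$.

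\begin{theorem} \label{th:class}
Let $|g^*|\leq B$, let Assumption \ref{as:lip} and $GSRE(S_0,10)$ hold on $\cT$, and let $C_0\geq15M$. Then, for every $\Theta^*\in\cT$ with $\|\Theta^*\|_0\leq S_0$, the bound (\ref{eq:oracle}) holds with its right side multiplied by $64e^{2B}$. Moreover,
$$
\mP(Y\neq\widehat\eta(\bX))-\mP(Y\neq\eta^*(\bX))\leq\tfrac12\big(\mE\|\hg-g^*\|^2\big)^{1/2}.
$$
\end{theorem}

\section{Concluding remarks and further challenges} \label{sec:remarks}
\subsection{The role of linearity}
The general results used in the original argument concern a penalty that is a norm on a linear space of functions. There, a ball of radius $\rho$ around the oracle is a translate of $\rho$ times the unit ball. Networks lack this property: $g_{\rho\Theta}=\rho^{L+1}g_\Theta$ for $\rho>0$, and in general $g_{\Theta^*+\Delta}-g_{\Theta^*}\neq g_\Delta$. The complexity of the unit $l_1$-ball at the origin therefore does not control the fluctuations near $\Theta^*$. Assumption \ref{as:lip} supplies that control.

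\subsection{Adaptive minimaxity}
The minimax rates listed in Abramovich (2023) treat $1/\kappa$ as a constant, so they do not follow from Theorem \ref{th:original}. To deduce them from Corollary \ref{cor:rate}, one needs a single set $\cT$ that contains sparse approximants for all the classes concerned and on which $M$ and $1/\kappa$ are at most polylogarithmic. We do not construct such a set. Nor does Theorem \ref{th:lower} determine the rate of the unrestricted estimator for fixed $d$ or for networks with biases.

\section*{Appendix}
\subsection*{Proof of Theorem \ref{th:original}}
Let $\Theta=0$, and let $\Theta'$ have one entry of $W_0$ equal to $1$ and all other weights equal to $0$. Since $L\geq1$, both networks have $W_L=0$, and so $g_\Theta=g_{\Theta'}=0$. Since $\|\Theta-\Theta'\|_1=\|\Theta-\Theta'\|_2=1$, the pair is admissible. Hence $\kappa(S_\epsilon)=0$. The hypotheses of the theorem are never met, and the implication holds. Equivalently, if the GSRE hypothesis is dropped, the right side of (\ref{eq:general}) is $+\infty$. If the network has biases, set them to zero in both $\Theta$ and $\Theta'$. \qed

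\subsection*{Proofs of Theorems \ref{th:oracle} and \ref{th:class}}
The only external result needed is the Sudakov--Fernique inequality with equal means (Vitale, 2000; see also Chatterjee, 2005, Theorem 1.2):
\begin{quote}
If $(V_k)$ and $(V'_k)$ are finite Gaussian vectors with $\mE V_k=\mE V'_k$ and ${\rm Var}(V_k-V_m)\leq{\rm Var}(V'_k-V'_m)$ for all $k,m$, then $\mE\max_kV_k\leq\mE\max_kV'_k$.
\end{quote}
It extends to continuous processes on the compact set $\cT$ by monotone convergence along finite sets that increase to a dense subset.

Write $D(\Theta)=\mE\,\ell(Y,g_\Theta(\bX))-\mE\,\ell(Y,g^*(\bX))$. For $u,u'\in[-B,B]$ and $\Theta\in\cT$, both losses satisfy
\begin{equation} \label{eq:loss}
|\ell(y,u)-\ell(y,u')|\leq H(y)|u-u'|,\qquad \mE e^{H(Y)^2/\nu^2}\leq e,\qquad a\|g_\Theta-g^*\|^2\leq D(\Theta)\leq\|g_\Theta-g^*\|^2.
\end{equation}
For the quadratic loss take $H(y)=2(|y|+B)$ and $a=1$. For the logistic loss take $H=\nu=1$ and $a=e^{-B}/8$. Indeed, the conditional risk $u\mapsto\ln(1+e^u)-p^*(\bx)u$ is stationary at $g^*(\bx)$, and its second derivative on $[-B,B]$ lies between $e^{-B}/4$ and $1/4$.

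Put $Z_i=(\bX_i,Y_i)$, $f_\Theta(\bx,y)=\ell(y,g_\Theta(\bx))-\ell(y,g_{\Theta^*}(\bx))$, $q(\Theta)=\frac\lambda2\|\Theta-\Theta^*\|_1$ and
$$
U=\sup_{\Theta\in\cT}\Big\{\mE f_\Theta-\frac1n\sum_{i=1}^nf_\Theta(Z_i)-q(\Theta)\Big\}.
$$

\medskip\noindent
{\em Step 1: $\mE U\leq\lambda/n$.}
Take an independent copy $(Z'_i)$ of the sample and independent standard Gaussian variables $\gamma_i$, with signs $s_i$. Then
\begin{align*}
\mE U&\leq\mE\sup_\Theta\Big\{\frac1n\sum_is_i\big(f_\Theta(Z'_i)-f_\Theta(Z_i)\big)-q(\Theta)\Big\}\\
&\leq\mE\sup_\Theta\Big\{\frac2n\sum_is_if_\Theta(Z_i)-q(\Theta)\Big\}
\leq\mE\sup_\Theta\Big\{\frac{\sqrt{2\pi}}n\sum_i\gamma_if_\Theta(Z_i)-q(\Theta)\Big\}.
\end{align*}
The first inequality uses Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$. The second gives half of $q$ to each of the two samples. The third is Jensen's inequality in the variables $|\gamma_i|$, which have mean $\sqrt{2/\pi}$ and are independent of the signs.

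Given the sample, let $G$ be a centered Gaussian vector in $\mR^S$ with covariance
$$
\frac{2\pi}{n^2}\sum_iH(Y_i)^2A(\bX_i)^TA(\bX_i).
$$
By (\ref{eq:loss}) and Assumption \ref{as:lip}, $|f_\Theta(Z_i)-f_{\Theta'}(Z_i)|\leq H(Y_i)\|A(\bX_i)(\Theta-\Theta')\|_2$. So, conditionally on the sample, the last process above has increment variances no larger than those of $G^T(\Theta-\Theta^*)-q(\Theta)$. Both processes have mean $-q(\Theta)$. The Sudakov--Fernique inequality and $\|\Theta-\Theta^*\|_\infty\leq2n$ give
\begin{equation} \label{eq:linear}
\mE U\leq\mE\sup_\Theta\Big\{G^T(\Theta-\Theta^*)-\frac\lambda2\|\Theta-\Theta^*\|_1\Big\}\leq2n\sum_{j=1}^S\mE\Big(|G_j|-\frac\lambda2\Big)_+.
\end{equation}
The conditional variance of $G_j$ is at most $2\pi M^2n^{-2}\sum_iH(Y_i)^2$. For $t=\sqrt{n\ln n}/(\sqrt\pi M\nu)$, independence and Jensen's inequality yield
$$
\mE e^{\pm tG_j}\leq\Big(\mE\exp\Big\{\frac{\ln n}{n}\,\frac{H(Y)^2}{\nu^2}\Big\}\Big)^n\leq n.
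$$
Also $t\lambda\geq8\ln n$, because $15>8\sqrt\pi$. Since $u_+\leq e^{tu}/t$, each summand in (\ref{eq:linear}) is at most $2ne^{-t\lambda/2}/t\leq\lambda/(4n^3\ln n)$. As $S\leq n$, we get $\mE U\leq\lambda/(2n\ln n)\leq\lambda/n$.

\medskip\noindent
{\em Step 2: the Lasso calculation.}
Let $\Delta=\hT-\Theta^*$, let $J$ be the support of $\Theta^*$, and write $\kappa=\kappa(S_0)$. We have
$$
\|\Theta^*\|_1-\|\hT\|_1\leq2\|\Delta_J\|_1-\|\Delta\|_1\leq2\sqrt{S_0}\,\|\Delta\|_2-\|\Delta\|_1.
$$
Comparing $\hT$ with $\Theta^*$ in (\ref{eq:lasso}) and using the definition of $U$, we obtain
\begin{equation} \label{eq:basic}
D(\hT)\leq D(\Theta^*)+U+\lambda\Big(2\sqrt{S_0}\,\|\Delta\|_2-\tfrac12\|\Delta\|_1\Big).
\end{equation}
If the last term is positive, then $\|\Delta\|_1<4\sqrt{S_0}\,\|\Delta\|_2$ and the pair $(\hT,\Theta^*)$ is admissible. In either case that term is therefore at most
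$$
2\lambda\sqrt{\frac{S_0}{\kappa}}\,\|\hg-g_{\Theta^*}\|\leq\frac{4\lambda^2S_0}{a\kappa}+\frac a4\|\hg-g_{\Theta^*}\|^2\leq\frac{4\lambda^2S_0}{a\kappa}+\frac{D(\hT)+D(\Theta^*)}2,
$$
where the last step uses (\ref{eq:loss}). Substitute this in (\ref{eq:basic}), rearrange and take expectations:
$$
\mE D(\hT)\leq3D(\Theta^*)+\frac{8\lambda^2S_0}{a\kappa}+\frac{2\lambda}n.
$$
By (\ref{eq:loss}) and $a\leq1$, this implies (\ref{eq:oracle}) with its right side multiplied by $a^{-2}$. That factor is $1$ for regression and $64e^{2B}$ for classification.

Finally, the misclassification excess risk equals $\mE\big[|2p^*(\bX)-1|\,I\{\widehat\eta(\bX)\neq\eta^*(\bX)\}\big]$. Where the two classifiers disagree, $|2p^*-1|=|\tanh(g^*/2)|\leq|g^*|/2\leq|\hg-g^*|/2$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:rate}}
The bounded density gives $\|g_{\Theta^*}-g^*\|^2\leq C\epsilon^2$. For an admissible pair, Assumption \ref{as:lip} gives
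$$
\|g_\Theta-g_{\Theta'}\|\leq M\|\Theta-\Theta'\|_1\leq10M\sqrt{S_0}\,\|\Theta-\Theta'\|_2,
$$
so $\kappa(S_0)\leq100M^2S_0$. Hence $\lambda/n\leq\lambda^2/C_0\leq(100M^2/C_0)\,\lambda^2S_0/\kappa(S_0)$, and the last term of (\ref{eq:oracle}) is absorbed by the middle one. It remains to insert the values of $\lambda$ and $S_\epsilon$. \qed

\subsection*{Proof of Theorem \ref{th:lower}}
In case (a), $W_0$ has a single row, since two rows would contain more than $n$ weights. By positive homogeneity of the later layers, in both cases $\hg(\bx)=\pm(\widehat\bv^T\bx)_+$ for some $\widehat\bv\in\mR^d$. Thus $\|\hg\|^2=\|\widehat\bv\|_2^2/2$.

Let $\mX$ be the $n\times d$ design matrix and $\xi$ the vector of errors. The empirical risk of a function $g$ is $1-\Gamma(g)$, where
$$
\Gamma(g)=\frac1n\sum_i\big(2\xi_ig(\bX_i)-g(\bX_i)^2\big).
$$
We compare $\hg$ with $g_0(\bx)=(\bv^T\bx)_+$, where $\bv=\mX^T\xi/(2n)$. Put $u_i=\bv^T\bX_i$, so that $\Gamma(g_0)=\frac1n\sum_i(2\xi_iu_i-u_i^2)I\{u_i>0\}$. Replacing $\xi$ by $-\xi$ preserves the law of the data and the value of $2\xi_iu_i-u_i^2$, and it changes the sign of $u_i$. Therefore
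$$
2\,\mE\Gamma(g_0)=\mE\,\frac1n\sum_i(2\xi_iu_i-u_i^2)
=\frac{\mE\|\mX^T\xi\|_2^2}{n^2}-\frac{\mE\|\mX\mX^T\xi\|_2^2}{4n^3}
=\frac dn-\frac{d(n+d+1)}{4n^2}\geq\frac d{2n}.
$$
Here we used $\mE\|\mX\mX^T\xi\|_2^2=\sum_{i,k}\mE(\bX_i^T\bX_k)^2=n(d^2+2d)+n(n-1)d$ and $d+1\leq n$.

The function $g_0$ is realized by the parameter $\Theta_0\in\cT$ that has $W_0=3^{-L}\bv^T$, the entry $3$ in the top left corner of every later matrix, and zeros elsewhere. Since $3^L\geq n$ and $\mE\|\bv\|_1\leq d$, we have $\mE\|\Theta_0\|_1\leq d/n+3L$. In case (a), $3L\leq6Ld/n$. In case (b), $\|\hT\|_1\geq3L$. So in both cases the optimality of $\hT$ gives
$$
\mE\Gamma(\hg)\geq\mE\Gamma(g_0)-\lambda\,\mE\big(\|\Theta_0\|_1-\|\hT\|_1\big)\geq\frac dn\Big(\frac14-\lambda(1+6L)\Big)\geq\frac d{8n}
$$
for $n\geq n_0(C_0)$, because $\lambda L\to0$.

On the other hand, $\Gamma(\hg)\leq\frac2n\sum_i|\widehat\bv^T\bX_i|\leq2n^{-1/2}\|\mX\|_{op}\|\widehat\bv\|_2$. The operator norm of a standard Gaussian matrix satisfies $\mP(\|\mX\|_{op}\geq\sqrt n+\sqrt d+u)\leq e^{-u^2/2}$ for $u>0$ (Davidson and Szarek, 2001, Theorem II.13). It follows that $\mE\|\mX\|_{op}^2\leq2(\sqrt n+\sqrt d)^2+4\leq12n$. By the Cauchy--Schwarz inequality,
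$$
\Big(\frac d{8n}\Big)^2\leq48\,\mE\|\widehat\bv\|_2^2=96\,\mE\|\hg-g^*\|^2,
$$
which is the claim. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Abramovich, F. (2023). Statistical learning by sparse deep neural networks. arXiv preprint, November 2023.
\item Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. {\em Ann. Statist.} 47.
\item Berner, J., Elbr\"achter, D. and Grohs, P. (2019). How degenerate is the parametrization of neural networks with the ReLU activation function? {\em NeurIPS}. arXiv:1905.09803.
\item B\"uhlmann, P. and van de Geer, S. (2011). {\em Statistics for High-Dimensional Data}. Springer.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol. 1. North-Holland.
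\item Golowich, N., Rakhlin, A. and Shamir, O. (2020). Size-independent sample complexity of neural networks. {\em Inf. Inference} 9.
\item Lecu\'e, G. and Mendelson, S. (2018). Regularization and the small-ball method I: sparse recovery. {\em Ann. Statist.} 46.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\em COLT}.
\item Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. {\em COLT}.
\item Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. {\em Neural Comput.} 34. arXiv:2003.11769.
\item Petersen, P., Raslan, M. and Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. {\em Found. Comput. Math.} 21.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\em Ann. Statist.} 48.
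\item Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for regularized neural networks. {\em Neural Networks} 142. arXiv:2006.00294.
\item van de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. {\em J. Statist. Plann. Inference} 143. arXiv:1205.3703.
\item Vitale, R. A. (2000). Some comparisons for Gaussian processes. {\em Proc. Amer. Math. Soc.} 128, 3043--3046.
\end{list}

\end{document}
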